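\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypothesis}{H}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{On optimal solutions of the $\ell_0$ penalty problem:\\ a short proof of the stability theorem of Zhang and Li}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse solutions of noisy linear systems are often sought through an $\ell_0$ penalty problem. Zhang and Li proved that its optimal solution set is piecewise constant in the penalty parameter, gave a recursion for the breakpoints, and found all optimal solutions at and between the breakpoints. We give a short proof of the complete theorem. After the standard reduction to finitely many lines, the only tool is the sign of the difference of two lines. No induction along the breakpoints is needed, because it suffices to show that each wrong candidate loses to some line, which need not be optimal itself. The proof works for every norm on the residual and every nondecreasing penalty function. The theorems of Zhang and Li on the relationship with the constrained problem and on exact penalization follow in a few lines each.
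\end{abstract}

\section{Introduction}
Suppose that a signal $x\in\R^n$ is observed through $b=Ax+\eta$, where $A\in\R^{m\times n}$ is known and $\eta$ is noise. Write $\|x\|_0$ for the number of nonzero entries of $x$. Given a bound $\sigma\ge0$ on the noise, the sparsest signals consistent with the data solve the constrained problem
\begin{equation}\label{prob:C}
\min\{\|x\|_0: x\in G_\sigma\},\qquad G_\sigma:=\{x\in\R^n:\|Ax-b\|\le\sigma\}.
\end{equation}
In computations the constraint is commonly moved into the objective. This gives the penalty problem
\begin{equation}\label{prob:P}
\min\{\|x\|_0+\lambda r(x): x\in\R^n\},\qquad r(x):=\phi(\|Ax-b\|),
\end{equation}
with a parameter $\lambda\in(0,+\infty)$. We denote the sets of global minimizers of \eqref{prob:C} and \eqref{prob:P} by $\widehat\Omega(\sigma)$ and $\Omega(\lambda)$, and the optimal value of \eqref{prob:P} by $F(\lambda)$. The following assumption is in force throughout.

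\begin{hypothesis}
$\|\cdot\|$ is a norm on $\R^m$, and $\phi:[0,+\infty)\to[0,+\infty)$ is nondecreasing.
\end{hypothesis}

Zhang and Li \cite{ZL} studied these problems for the $\ell_1$- and $\ell_2$-norms, assuming also that $\phi$ is continuous and $\phi(0)=0$. Their central result is a stability theorem \cite[Theorem 3.8]{ZL}. It determines $F(\lambda)$ and $\Omega(\lambda)$ for every $\lambda$ in terms of at most $\rank(A)$ breakpoints, which are computed by an explicit recursion. From it they deduce when the two problems share a solution \cite[Theorem 4.1]{ZL} and a condition for the penalty to be exact \cite[Theorem 5.1]{ZL}.

The underlying geometry is well known: $F$ is the lower envelope of finitely many lines. Soussen, Idier, Duan and Brie \cite{SIDB} used this to prove piecewise constancy for least squares, with the breakpoints defined as the corners of the envelope. The same picture is used for other data terms in \cite{ECS}. Nikolova \cite{Nik} described the critical parameters relating penalized and sparsity-constrained least squares, and \cite[Proposition 1.1]{TBLS} collects general relations between such formulations. Piecewise constancy alone is easy to see from the envelope. The work in the stability theorem lies in showing that the recursion finds the envelope and all the ties on it.

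That recursion is a form of the gift-wrapping method of Jarvis \cite{Jar}. It was used for model selection by Lavielle \cite{Lav} and by Arlot and Massart \cite[Algorithm 2 and Proposition 1]{AM}; see also \cite{Arl}. The proof of Arlot and Massart follows one selected minimizer by induction over the breakpoints. Hocking and Vargovich \cite[Theorem 1]{HV} verify a different recursion by a shorter induction on the number of lines, again for one minimizer. Neither statement describes the full solution set at a breakpoint. Zhang and Li do describe it, in an appendix that proves two lemmas and two propositions and also uses an induction.

This paper contributes the following.
\begin{itemize}
\item We prove the whole stability theorem, ties included, from the single identity \eqref{eq:sign}. The reduction to lines and the recursion are taken from the works above. The simplification is in the verification: we fix $\lambda$ and settle each line by one comparison. All intervals and breakpoints are treated together, without induction.
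\item We recover the other two theorems of \cite{ZL} mentioned above, and observe that the exact penalty threshold is sharp. All proofs are self-contained and hold for an arbitrary norm, with no continuity assumption on $\phi$.
\end{itemize}

Section \ref{sec:exist} proves existence and reduces \eqref{prob:P} to finitely many lines. Section \ref{sec:stab} treats stability; the proof of the main theorem consists of Lemma \ref{lem:red} and Section \ref{sec:stabP}. Sections \ref{sec:rel} and \ref{sec:exact} draw the two consequences, Section \ref{sec:ex} gives an example, and Section \ref{sec:con} concludes.

\section{Existence of optimal solutions}\label{sec:exist}
Problem \eqref{prob:C} has an optimal solution whenever $G_\sigma\ne\emptyset$, since its objective takes finitely many values. For problem \eqref{prob:P} we use the quantities of \cite[Definition 2.2]{ZL}, in terms of which the main theorem is stated.

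\begin{definition}\label{def:levels}
Put $s_{-1}:=n+1$. For $j=0,1,\dots$ set
\begin{gather*}
\rho_j:=\min\{r(x):\|x\|_0<s_{j-1}\},\qquad s_j:=\min\{\|x\|_0:r(x)=\rho_j\},\\
\Omega_j:=\{x:\|x\|_0=s_j,\ r(x)=\rho_j\},\qquad f_j(\lambda):=s_j+\lambda\rho_j,
\end{gather*}
and stop at the first index $L$ with $s_L=0$. Let $M(\lambda):=\argmin_{0\le j\le L}f_j(\lambda)$.
\end{definition}

The next lemma is the reduction to lines; compare \cite[Theorem 2.7]{ZL}.

\begin{lemma}\label{lem:red}
The minima in Definition \ref{def:levels} are attained and the iteration stops. Moreover:
\begin{itemize}
\item[(i)] $\rank(A)\ge s_0>\dots>s_L=0$ and $0\le\rho_0<\dots<\rho_L$. The sets $\Omega_j$ are nonempty and pairwise disjoint, and $\Omega_L=\{0\}$.
\item[(ii)] For every $\lambda>0$, we have $F(\lambda)=\min_jf_j(\lambda)$ and $\Omega(\lambda)=\bigcup_{j\in M(\lambda)}\Omega_j\neq\emptyset$.
\end{itemize}
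\end{lemma}

\begin{proof}
For $s\ge1$, the set $\{Ax:\|x\|_0<s\}$ is a finite union of subspaces. It is nonempty and closed, so it contains a point nearest to $b$. As $\phi$ is nondecreasing, the minimum $\rho_j$ is attained. Hence $\Omega_j\ne\emptyset$ and $s_j<s_{j-1}$. Thus the iteration stops, the $\Omega_j$ are disjoint, and $\Omega_L=\{0\}$. We have $\rho_{j+1}\ge\rho_j$ because the feasible set shrinks, and equality would force $s_{j+1}=s_j$. Every vector $Ax$ is a combination of at most $\rank(A)$ columns of $A$, so $s_0\le\rank(A)$. This gives Item (i).

Given $x$, choose $j$ with $s_j\le\|x\|_0<s_{j-1}$. Then $r(x)\ge\rho_j$, so
\[
\|x\|_0+\lambda r(x)\ge f_j(\lambda),
\]
with equality exactly when $x\in\Omega_j$. Since no $\Omega_j$ is empty, Item (ii) follows.
\end{proof}

\section{Stability with respect to the parameters}\label{sec:stab}
We now let $\sigma$ and $\lambda$ vary. The two subsections are independent of each other.

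\subsection{Stability for the constrained problem}
The solutions of \eqref{prob:C} can be read from Definition \ref{def:levels}. The following is \cite[Proposition 3.2]{ZL}, where the ``only if'' part is proved for the $\ell_2$-norm.

\begin{proposition}\label{prop:C}
Suppose that $\phi$ is strictly increasing, $G_\sigma\ne\emptyset$ and $\sigma<\|b\|$. Then there is a unique $k<L$ with $\rho_k\le\phi(\sigma)<\rho_{k+1}$, and
\begin{equation}\label{eq:C}
\widehat\Omega(\sigma)=\{x:\|x\|_0=s_k,\ r(x)\le\phi(\sigma)\}\supseteq\Omega_k.
\end{equation}
The inclusion is an equality if and only if $\phi(\sigma)=\rho_k$.
\end{proposition}

\begin{proof}
Here $G_\sigma=\{x:r(x)\le\phi(\sigma)\}$ and $\rho_0\le\phi(\sigma)<r(0)=\rho_L$, which gives $k$. The points of $\Omega_k$ are feasible, while $\|x\|_0<s_k$ implies $r(x)\ge\rho_{k+1}>\phi(\sigma)$. This proves \eqref{eq:C}. Since $\|x\|_0=s_k$ implies $r(x)\ge\rho_k$, the inclusion is an equality when $\phi(\sigma)=\rho_k$. Otherwise take $x\in\Omega_k$. Then $\|Ax-b\|<\sigma<\|b\|$, so $\|\theta Ax-b\|=\sigma$ for some $\theta\in(0,1)$, and $\theta x\in\widehat\Omega(\sigma)\setminus\Omega_k$.
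\end{proof}

\subsection{Stability for the penalty problem}\label{sec:stabP}
For $0\le t<j\le L$ we have
\begin{equation}\label{eq:sign}
f_j(\lambda)-f_t(\lambda)=(\rho_j-\rho_t)\bigl(\lambda-q(t,j)\bigr),
\qquad\text{where}\quad q(t,j):=\frac{s_t-s_j}{\rho_j-\rho_t}>0.
\end{equation}
Thus $f_j(\lambda)-f_t(\lambda)$ has the sign of $\lambda-q(t,j)$. In this notation the recursion of \cite[Definition 3.5]{ZL} reads as follows.

\begin{definition}\label{def:break}
Put $t_0:=0$. As long as $t_i<L$, set
\[
\lambda_i:=\max_{t_i<j\le L}q(t_i,j),\qquad
\Lambda_i:=\argmax_{t_i<j\le L}q(t_i,j),\qquad
t_{i+1}:=\max\Lambda_i.
\]
The $t_i$ increase strictly, so $t_K=L$ for some $K\le L\le\rank(A)$. Put $\lambda_K:=0$ and $\lambda_{-1}:=+\infty$.
\end{definition}

We can now state and prove the main theorem.

\begin{theorem}[Zhang and Li]\label{thm:main}
We have $\lambda_0>\lambda_1>\dots>\lambda_K=0$. Moreover, for $0\le i\le K$ and $\lambda\in(0,+\infty)$:
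\begin{itemize}
\item[(i)] $F(\lambda)=f_{t_i}(\lambda)$ if $\lambda_i\le\lambda\le\lambda_{i-1}$.
\item[(ii)] The optimal solution set is
\[
\Omega(\lambda)=\begin{cases}
\Omega_{t_i},&\text{if }\lambda_i<\lambda<\lambda_{i-1},\\
\Omega_{t_i}\cup\bigcup_{j\in\Lambda_i}\Omega_j,&\text{if }\lambda=\lambda_i,\ i<K.
\end{cases}
\]
In particular, $\Omega(\lambda)=\Omega_0$ for $\lambda>\lambda_0$, and $\Omega(\lambda)=\{0\}$ for $\lambda<\lambda_{K-1}$.
\item[(iii)] The function $F$ is piecewise linear, continuous and nondecreasing, and it increases strictly on $(0,\lambda_0)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $0\le h<K$. By \eqref{eq:sign} with $t=t_h$, the minimum of $f_j(\lambda_h)$ over $j\ge t_h$ is attained exactly on $\{t_h\}\cup\Lambda_h$. The largest of these indices is $t_{h+1}$. Comparing $f_{t_{h+1}}(\lambda_h)$ with $f_j(\lambda_h)$ by \eqref{eq:sign} therefore gives
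\begin{equation}\label{eq:local}
\lambda_h\le q(j,t_{h+1})\quad\text{for }t_h\le j<t_{h+1},
\qquad
\lambda_h>q(t_{h+1},j)\quad\text{for }j>t_{h+1}.
\end{equation}
The second inequality yields $\lambda_h>\lambda_{h+1}$ if $h+1<K$, and otherwise $\lambda_h>0=\lambda_{h+1}$.

Now fix $\lambda>0$, and let $i$ satisfy $\lambda_i\le\lambda<\lambda_{i-1}$. We make one comparison for each $j\ne t_i$.
\begin{itemize}
\item If $j<t_i$, then $t_h\le j<t_{h+1}$ for some $h<i$. By \eqref{eq:local}, $\lambda<\lambda_h\le q(j,t_{h+1})$. Hence $f_{t_{h+1}}(\lambda)<f_j(\lambda)$, and $j\notin M(\lambda)$.
\item If $j>t_i$, then $\lambda\ge\lambda_i\ge q(t_i,j)$. Hence $f_j(\lambda)\ge f_{t_i}(\lambda)$, with equality exactly when $\lambda=\lambda_i$ and $j\in\Lambda_i$.
\end{itemize}
The minimum of the finitely many numbers $f_j(\lambda)$ is attained. By the first case it is attained only at indices $j\ge t_i$, so the second case gives
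\begin{equation}\label{eq:M}
M(\lambda)=\begin{cases}
\{t_i\},&\text{if }\lambda_i<\lambda<\lambda_{i-1},\\
\{t_i\}\cup\Lambda_i,&\text{if }\lambda=\lambda_i.
\end{cases}
\end{equation}

Lemma \ref{lem:red}(ii) turns \eqref{eq:M} into Items (i) and (ii); for the endpoint $\lambda=\lambda_{i-1}$ in Item (i), note that $t_i\in\Lambda_{i-1}$ when $i\ge1$. Item (iii) holds because $F$ is the minimum of finitely many nondecreasing affine functions, and its slopes on $(0,\lambda_0)$ are the numbers $\rho_{t_i}>\rho_0\ge0$ with $i\ge1$.
\end{proof}

\begin{remark}
The saving occurs in the case $j<t_i$. Inequalities equivalent to \eqref{eq:local} also appear in the appendix of \cite{ZL}, and the monotonicity of the breakpoints is obtained in essentially the same way there and in \cite{Arl}. Zhang and Li then chain such inequalities by induction, in order to compare every earlier line with the optimal one. That comparison is unnecessary. The line $f_{t_{h+1}}$ excludes $j$ whether or not it is optimal, and $t_i$ is then optimal by elimination.
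\end{remark}

\section{Relationship between the constrained and penalty problems}\label{sec:rel}
Formulas \eqref{eq:C} and \eqref{eq:M} determine the common solutions of the two problems. For the $\ell_p$-norm and $\phi(z)=z^p/p$ with $p\in\{1,2\}$, the next result is \cite[Theorem 4.1]{ZL}.

\begin{theorem}\label{thm:rel}
Let $\phi$, $\sigma$ and $k$ be as in Proposition \ref{prop:C}, and let $T:=\{t_0,\dots,t_K\}$. Then $\Omega(\lambda)\cap\widehat\Omega(\sigma)$ equals $\Omega_k$ for $\lambda\in I$ and is empty for $\lambda\notin I$, where $I$ is given as follows.
\begin{itemize}
\item[(i)] If $k=t_i$, then $I=[\lambda_i,\lambda_{i-1}]\cap\R$. In the interior of $I$ we have $\Omega(\lambda)\subseteq\widehat\Omega(\sigma)$. If $\phi(\sigma)=\rho_k$, this inclusion is an equality, and $\widehat\Omega(\sigma)\subsetneq\Omega(\lambda)$ at the finite endpoints of $I$.
\item[(ii)] If $k\in\Lambda_i\setminus T$, then $I=\{\lambda_i\}$.
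\item[(iii)] If $k$ lies neither in $T$ nor in any $\Lambda_i$, then $I=\emptyset$.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:C}, the set $\widehat\Omega(\sigma)$ contains $\Omega_k$ and meets no other $\Omega_j$. By Lemma \ref{lem:red}(ii), the first assertion thus holds with $I=\{\lambda>0:k\in M(\lambda)\}$. Since $t_{i+1}\in\Lambda_i\subseteq\{t_i+1,\dots,t_{i+1}\}$, formula \eqref{eq:M} gives the three forms of $I$. In Item (i) it also shows that $\Omega(\lambda)=\Omega_k$ in the interior of $I$ and $\Omega(\lambda)\supsetneq\Omega_k$ at the finite endpoints. Proposition \ref{prop:C} then gives the remaining claims.
\end{proof}

\section{Exact penalty problems}\label{sec:exact}
The failure in Theorem \ref{thm:rel}(iii) disappears when $\phi$ is adapted to $\sigma$. The following contains \cite[Theorem 5.1 and Corollary 5.2]{ZL}, and its proof does not need Theorem \ref{thm:main}.

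\begin{theorem}\label{thm:exact}
Suppose that $\argmin_xr(x)=G_\sigma$. Then, for $\lambda>0$,
\[
\Omega(\lambda)=\widehat\Omega(\sigma)\quad\text{if and only if}\quad\lambda>\lambda_0.
\]
The hypothesis holds whenever $G_\sigma\ne\emptyset$ and $\phi$ vanishes exactly on $[0,\sigma]$.
\end{theorem}

\begin{proof}
The hypothesis says that $G_\sigma=\{x:r(x)=\rho_0\}$, so $\widehat\Omega(\sigma)=\Omega_0$. By Lemma \ref{lem:red}, $\Omega(\lambda)=\Omega_0$ if and only if $f_j(\lambda)>f_0(\lambda)$ for all $j>0$. By \eqref{eq:sign}, this means $\lambda>\lambda_0$. For the last assertion, $r$ is nonnegative and vanishes exactly on the nonempty set $G_\sigma$.
\end{proof}

Taking $\sigma=0$ and $\phi(z)=z^p/p$ gives the noiseless result \cite[Corollary 4.4]{ZL}.

\section{A numerical illustration}\label{sec:ex}
All three cases of Theorem \ref{thm:rel} occur in dimension two. Take the $\ell_2$-norm, $\phi(z)=z^2/2$, and
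\[
A=\begin{bmatrix}0&1\\1&a\end{bmatrix},\qquad b=\begin{bmatrix}1\\0\end{bmatrix},\qquad a>0.
\]
The choice $a=2$ is the example in the proof of \cite[Proposition 1.1]{TBLS}. The matrix $A$ is invertible, and the squared distances from $b$ to the spans of its two columns are $1$ and $a^2/(1+a^2)$. Hence
\begin{gather*}
(s_0,s_1,s_2)=(2,1,0),\qquad(\rho_0,\rho_1,\rho_2)=\Bigl(0,\ \frac{a^2}{2(1+a^2)},\ \frac12\Bigr),\\
q(0,1)=2+2a^{-2},\qquad q(0,2)=4,\qquad q(1,2)=2+2a^2.
\end{gather*}
Let $a/\sqrt{1+a^2}\le\sigma<1$, so that $k=1$. If $a<1$, then $\Lambda_0=\{1\}$, and the two problems share a solution exactly for $2+2a^2\le\lambda\le2+2a^{-2}$. If $a=1$, then $\Lambda_0=\{1,2\}$, and they share one only at $\lambda=4$. If $a>1$, then $\Lambda_0=\{2\}$, and they never share one.

\section{Conclusions}\label{sec:con}
The stability theorem of Zhang and Li rests on two elementary facts. Every vector is dominated, in sparsity and in penalty value, by one of finitely many pairs $(s_j,\rho_j)$, and the difference of two of the associated lines changes sign once. One comparison per line then identifies all optimal solutions for any given $\lambda$, at a breakpoint or elsewhere. The relationship with the constrained problem and the exact penalty property follow directly. The cardinality results of \cite[Section 6]{ZL} are a separate matter and have not been considered here.

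\end{document}
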